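# An Exponential Gap between Graduated Optimization and Comparison-Based Search on Ill-Conditioned σ-Nice Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Explicit graduated optimization has been reported to beat genetic algorithms and particle swarm optimization on some multimodal benchmarks. This paper asks how large that advantage can be on smooth functions that are new σ-nice at every noise level up to the initial one. Let $d$ be the dimension and $\kappa$ the ratio of the smoothness constant to $\sigma$. Graduated optimization reaches accuracy $\epsilon$ with $O(d^2\kappa^2\log^2(2\kappa/\epsilon))$ function values. For large $d$, small $\epsilon$ and $\kappa\ge Cd\log d$, we prove that every randomized algorithm that only compares function values needs $\epsilon^{-\Omega(\min\{d,\sqrt{\kappa/(d\log d)}\})}$ queries in the worst case. This gives a gap exponential in $d$ at constant accuracy and polynomial $\kappa$. We also give a comparison-based algorithm, whose query bound has a prefactor exponential in $d$. It shows that our exponent of $1/\epsilon$ is optimal up to a factor $O(\log d)$, and that the exponent is zero when $\kappa\le cd/\log d$.

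## Introduction

Graduated optimization (Blake and Zisserman 1987) minimizes a heavily smoothed copy of a nonconvex objective and then tracks the minimizer while the smoothing is withdrawn. Hazan, Levy, and Shalev-Shwartz (2016) introduced σ-nice functions and proved that this procedure minimizes them globally, from either gradients or function values.

Sato and Iiduka (2025) studied a variant of that class, the new σ-nice functions. They also tested explicit graduated optimization against a genetic algorithm (GA) and particle swarm optimization (PSO) on sixteen benchmarks. Graduated optimization had the best average on seven, and GA or PSO on the other nine. These experiments leave open whether a better population method could match graduated optimization on every nice function.

Standard PSO, a GA with rank or tournament selection, and CMA-ES use only the order of the function values. On convex problems, that restriction costs little. Comparisons give linear convergence on smooth strongly convex functions (Jamieson, Nowak, and Recht 2012; Golovin et al. 2020) and near-optimal rates on smooth convex ones (Richtárik and Mahran 2026). They also recover the direction of a nonzero gradient (Tao et al. 2024).

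The closest negative results that we know are much weaker than exponential. Teytaud and Gelly (2006) showed that comparison-based evolutionary algorithms converge at best linearly, at a rate that deteriorates with the dimension. Doerr and Winzen (2014) showed that a class of functions on $\{0,1\}^n$ can be optimized with $O(\log n)$ values but needs $\Theta(n)$ ranking queries. The classical exponential bounds for nonconvex optimization (Nemirovski and Yudin 1983) apply equally to values and comparisons, so they do not separate the two.

Niceness is a property of averages of the objective, and an increasing transformation changes averages without changing any comparison. We measure how much information about the minimizer such a transformation can carry.

### Contributions

**1. Nice functions that share one ordering.** In high dimension, we construct many smooth new σ-nice functions with different minimizers. Each is an increasing transformation of one common function, except on a small ball around its minimizer (Theorem 1).

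**2. A lower bound for all comparison-based algorithms.** For large $d$, small $\epsilon$ and $\kappa\ge Cd\log d$, these algorithms need $\epsilon^{-\Omega(\min\{d,\sqrt{\kappa/(d\log d)}\})}$ queries (Theorem 2). Thus the polynomial guarantee of graduated optimization cannot be extended to any of them.

**3. A nearly matching exponent.** We give a comparison-based graduated algorithm whose exponent of $1/\epsilon$ is within a factor $O(\log d)$ of this lower bound, and is zero for $\kappa\le cd/\log d$ (Theorem 3). Its prefactor is exponential in $d$.

## Preliminaries

**Notation.** We write $[n]:=\{1,\dots,n\}$, and $B(x;r)$ for a closed Euclidean ball. The vector $u$ is uniform on $B(0;1)\subset\mathbb R^d$. Derivatives are measured in operator norm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Definition 1 (Smoothed function).** For $\delta\ge0$, let $\hat f_\delta(x):=\mathbb E f(x+\delta u)$.

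**Definition 2.** A function $f$ is *new σ-nice at all levels up to $\delta_1$* if there are global minimizers $x^\star_\delta$ of $\hat f_\delta$, $0\le\delta\le\delta_1$, such that, with $x^\star:=x_0^\star$:

(i) $\|x^\star_\delta-x^\star_{\delta'}\|\le|\delta-\delta'|$ for all $\delta,\delta'\in[0,\delta_1]$;

(ii) $\hat f_\delta$ is σ-strongly convex on $B(x^\star;4\delta)$ for all $\delta\in(0,\delta_1]$.

These are the conditions of Sato and Iiduka (2025) with radius factor $4$, imposed for every noise schedule starting at $\delta_1$. Since $B(x^\star_\delta;3\delta)\subset B(x^\star;4\delta)$, the conditions of Hazan et al. also hold along this path of minimizers.

### Assumptions and Oracle Model

Replacing $f$ by $f(\delta_1x)/(\sigma\delta_1^2)$ normalizes $\sigma=\delta_1=1$ and turns a smoothness constant $L_g$ into $\kappa=L_g/\sigma$.

**Assumption 1.** For $\kappa\ge1$, the class $\mathcal N(d,\kappa)$ consists of all $f:\mathbb R^d\to\mathbb R$ such that:

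(A1) $f$ is $\kappa$-smooth, that is, $\nabla f$ is $\kappa$-Lipschitz;

(A2) $f$ is Lipschitz;

(A3) $f$ is new $1$-nice at all levels up to $1$, and $\|x^\star\|\le1/2$.

**Definition 3.** A *comparison-based algorithm* chooses points adaptively, possibly at random. After each query it learns the ranking, with ties, of all points queried so far. It outputs one of these points. Let $T(d,\kappa,\epsilon)$ be the smallest query budget with which such an algorithm achieves $f(x)-f(x^\star)\le\epsilon$ with probability at least $1/2$ for every $f\in\mathcal N(d,\kappa)$.

**Remark 1.** Memory, population size and computation are unrestricted. Fitness-proportional selection uses numerical values and is not covered.

## Explicit Graduated Optimization

The following baseline is a routine adaptation of the analysis of Hazan et al. to smooth functions. See Appendix A for the proof.

**Proposition 1.** For $f\in\mathcal N(d,\kappa)$ and $\epsilon\in(0,1]$, explicit graduated optimization finds an $\epsilon$-optimal point with probability at least $1/2$ from $O(d^2\kappa^2\log^2(2\kappa/\epsilon))$ function values.

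## Comparison-Based Optimization

**Lower bound.** The next two theorems are proved in Appendix B.

**Theorem 1 (Nice functions with a common ordering).** There are absolute constants $c_0,C_0>0$ with the following property. Let $d\ge C_0$, let $1\le k\le c_0d$ be an integer, and let $0<\epsilon\le c_0$. Then there are a function $\psi$, a number $N\ge\epsilon^{-c_0k}$, disjoint balls $B_1,\dots,B_N$, and functions $f_1,\dots,f_N\in\mathcal N(d,C_0k^2d\log d)$ such that:

(i) outside $B_n$, the function $f_n$ is a strictly increasing transformation of $\psi$;

(ii) every $\epsilon$-optimal point of $f_n$ lies in $B_n$.

The function $\psi$ oscillates slightly inside many narrow bands of levels. If the transformation is convex on a band, the oscillation raises the smoothed objective, and if it is concave, the oscillation lowers it. This is the risk premium of Pratt (1964). We use the curvature on each band to encode one coordinate of the direction to the minimizer. Smoothing averages over many bands and recovers that direction, whereas comparisons do not depend on it.

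**Theorem 2 (Lower bound).** If $d\ge C$, $\kappa\ge Cd\log d$ and $0<\epsilon\le c$, then
$$T(d,\kappa,\epsilon)\ \ge\ \epsilon^{-c\min\{d,\ \sqrt{\kappa/(d\log d)}\}}.$$

For $\kappa=Cd^3\log d$ and a small constant $\epsilon$, comparisons require $e^{\Omega(d)}$ queries, while Proposition 1 uses polynomially many. Grid search needs only $(C\kappa/\epsilon)^{d/2}$ queries without any niceness. In this regime, niceness therefore improves the exponent for comparisons by at most a constant factor.

**Remark 2.** The proof also applies when each query additionally returns the normalized gradient or the signs of the partial derivatives.

**Upper bound.** A ranking may not determine the minimizer of the smoothed function, so Algorithm 1 keeps a list of possibilities.

Let $\mathcal G$ be the set of $\kappa$-smooth functions $g$ for which some $x_g\in B(0;3/2)$ satisfies
$$\nabla\hat g_1(x_g)=0,\qquad \hat g_1(x)\ge\hat g_1(x_g)+\tfrac12\|x-x_g\|^2\quad\text{for }x\in B(0;3/2).\tag{1}$$
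Fix a net $\mathcal P$ of $B(0;5/2)$ with covering radius $10^{-4}/\kappa$ and size at most $(C\kappa)^d$.

**Algorithm 1: Graduated Optimization with Comparisons**

1. Set $M:=1+\lceil\frac12\log_2(\kappa/\epsilon)\rceil$, $\delta_m:=2^{1-m}$ and $\mathcal L_1:=\{0\}$.
2. For $m=1,\dots,M$ and each $x\in\mathcal L_m$:
   - Query $x+\delta_m\mathcal P$, which gives a ranking of $\mathcal P$.
   - From $\{x_g: g\in\mathcal G\text{ induces this ranking}\}$, choose a maximal subset $S$ with pairwise distances greater than $1/4$.
   - Add $x+\delta_mS$ to $\mathcal L_{m+1}$.
3. Query $\mathcal L_{M+1}$ and return its best point.

**Theorem 3 (Analysis of Algorithm 1).** For $d,\kappa\ge1$, $\epsilon\in(0,1]$ and $f\in\mathcal N(d,\kappa)$, Algorithm 1 returns an $\epsilon$-optimal point after at most
$$(C\kappa)^d\log(2\kappa/\epsilon)\,(\kappa/\epsilon)^{a},\qquad a=C\min\Big\{d,\ \sqrt{\kappa\log(2\kappa)/d}+\log(2\kappa)\Big\},$$
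queries. If $\kappa\log(2\kappa)\le cd$, the bound holds with $a=0$.

See Appendix C for the proof. For $d\log d\le\kappa\le d^3$, we have $\log(2\kappa)=O(\log d)=O(\sqrt{\kappa\log d/d})$. For larger $\kappa$, we use $a\le Cd$. Theorems 2 and 3 then give the following.

**Corollary 1.** Let $d\ge C$ and $E:=\limsup_{\epsilon\to0}\log T(d,\kappa,\epsilon)/\log(1/\epsilon)$. If $\kappa\le cd/\log d$, then $E=0$. If $\kappa\ge Cd\log d$, then
$$c\min\Big\{d,\sqrt{\tfrac{\kappa}{d\log d}}\Big\}\le E\le C\min\Big\{d,\sqrt{\tfrac{\kappa\log d}{d}}\Big\}.$$

## Conclusion

On high-dimensional, polynomially conditioned nice functions, graduated optimization can be exponentially faster than every comparison-based method. Up to logarithmic factors, the exponent of $1/\epsilon$ for comparisons is zero below $\kappa=d$ and is $\min\{d,\sqrt{\kappa/d}\}$ above it.

These are worst-case results with large constants, and they do not explain individual benchmark scores. Algorithm 1 bounds queries only, not computation. We leave open the position of the threshold between $d/\log d$ and $d\log d$, and the best prefactor below it.

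## A. Proof of Proposition 1

Use $M$ and $\delta_m$ from Algorithm 1. Call $x$ *good at stage $m$* if $\|x-x^\star_{\delta_m}\|\le3\delta_m/2$. Assumption 1 gives four facts.

- The origin is good at stage $1$.
- If $x$ is good at stage $m$, then $x^\star_{\delta_m}\in B(x;3\delta_m/2)\subset B(x^\star;4\delta_m)$.
- A point within $\delta_m/4$ of $x^\star_{\delta_m}$ is good at stage $m+1$.
- A point within $\delta_M/4$ of $x^\star_{\delta_M}$ has error at most $\frac\kappa2(5\delta_M/4)^2\le\epsilon$.

At stage $m$, write $\delta=\delta_m$. Run $n$ steps of projected SGD with step sizes $1/t$ on the ball of radius $3\delta/2$ around the current good point. Use the estimator $d\,(f(x+\delta v)-f(x))v/\delta$, with $v$ uniform on the unit sphere. Its mean is $\nabla\hat f_\delta(x)$ (Flaxman, Kalai, and McMahan 2005). Its norm is at most $G=5d\kappa\delta$, because $\|\nabla f\|\le5\kappa\delta$ on $B(x^\star;5\delta)$.

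For a $1$-strongly convex function and unbiased gradients bounded by $G$, the $n$-th iterate has mean squared distance at most $4G^2/n$ from the minimizer (Rakhlin, Shamir, and Sridharan 2012, Lemma 1). Take $n=\lceil3200Md^2\kappa^2\rceil$. By Markov's inequality, the distance exceeds $\delta/4$ with probability at most $1/(2M)$. A union bound over the stages finishes the proof, with $2nM$ function values in total. ∎

## B. Proofs of Theorems 1 and 2

### Construction

Set $\rho=10^{-5}$, $h=10^{-6}$ and $\bar\delta=10^{-4}$. We choose three more absolute constants in this order: $\nu$ small, $\lambda$ small, and $A$ large. Then $d$ is taken sufficiently large. Let
$$1\le k\le\nu d,\qquad \omega:=Ak\sqrt{d\log d}.$$
Until the final subsection, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ do not depend on $\nu,\lambda,A$. Constants in $O_\nu(\cdot)$ may depend on $\nu$ and $\lambda$. The notation $\mathrm{poly}(d)$ means at most $d^C$ for large $d$. The notation $o(\cdot)$ refers to $d\to\infty$, uniformly in all other variables once $\nu,\lambda,A$ are fixed.

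**Coordinates.** Write $x=(y,z)$ with $y\in\mathbb R^k$ and $z=(z^1,z^2,z^3)$, where $\dim z^1=\dim z^2=\lfloor d/4\rfloor\le\dim z^3$. Put
$$s:=\|z^1\|^2+\|z^2\|^2+2\|z^3\|^2,\qquad t:=\|z^1\|^2-\|z^2\|^2 .$$

**A tree of possible minimizers.** The Gilbert–Varshamov bound gives $\Theta\subset\{\pm k^{-1/2}\}^k$ with $|\Theta|\ge e^{k/8}$ and pairwise distances at least $1$. For $j\ge0$, let
$$\mathcal C_j:=\Big\{\sum_{i=1}^j\rho^i\theta_i':\theta_i'\in\Theta\Big\}.$$
Distinct nodes of $\mathcal C_j$ are at least $\rho^j/2$ apart. Let $v_j(y)$ be $\rho^{-j}$ times the difference between $y$ and a nearest node of $\mathcal C_j$.

An instance is indexed by a sequence $\theta=(\theta_1,\theta_2,\dots)$ in $\Theta$. Define
$$y^\star:=\sum_{i\ge1}\rho^i\theta_i,\quad x^\star:=(y^\star,0),\quad a_j:=\sum_{i\ge1}\rho^i\theta_{j+i},\quad \mathcal Y_j:=\mathcal C_j+\rho^ja_j .$$
Then $\{y^\star\}=\mathcal Y_0\subset\mathcal Y_1\subset\cdots$ and $v_j(y^\star)=a_j$. Each coordinate $a_j^{(i)}$ has the sign of $\theta_{j+1}^{(i)}$ and modulus at most $2\rho/\sqrt k$.

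**Functions of $y$.** Fix smooth radial functions $\chi$ and $q$ that vanish outside $B(0;1/5)$. We require $0\le\chi\le1$, and that $q$ be nondecreasing in the radius. On $B(0;1/8)$, we require $\chi=1$ and $q(v)=\frac12\|v\|^2-1$. For $i\in[k]$, set
$$g_i(v):=\chi(v)\tanh(\nu\sqrt k\,v^{(i)}),\quad \beta_{j,i}:=-\sqrt k\,a_j^{(i)}/\nu,\qquad g_{k+i}:=q,\quad\beta_{j,k+i}:=1 .$$
Thus $|g_i|\le1$ and $\beta_{j,i}=O_\nu(1)$. Each $g_i(v_j(y))$ is smooth, because the supports around different nodes are disjoint.

**Functions of $s$.** Fix smooth cutoffs with values in $[0,1]$:

| Cutoff | Equal to $1$ on | Supported in |
|---|---|---|
| $\alpha$ | $[2h\rho^2,h]$ | $[h\rho^2,2h]$ |
| $\gamma$ | $[h\rho^2/32,h]$ | $[h\rho^2/64,2h]$ |
| $\zeta$ | $[h\rho^2/100,3h]$ | $[h\rho^2/200,4h]$ |

A subscript $j$ means evaluation at $s/\rho^{2j}$. Choose $\alpha$ so that $\sum_{j\ge0}\alpha_j^2=1$ for $0<s\le h$. Put $w_{j,i}:=\alpha_j+\nu\gamma_j$ for $i\le k$, and $w_{j,i}:=\alpha_j$ for $i>k$.

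**Bands.** Let $\ell_j:=\rho^{2j+2}/(4\omega)$. For $j\ge0$ and $n\in\mathbb Z$, put
$$\tau_{j,n}(s):=(s-n\rho^{2j}/\omega)/\ell_j-2 .$$
Band $(j,n)$ is the interval $|\tau_{j,n}|\le1$. Its *level* is $j$, and its *type* is the $i\in[2k]$ with $i\equiv n \pmod{2k}$.

In units of $4\ell_j$, the bands of level $j$ lie in $\mathbb Z+[1/4,3/4]$, and those of level $j+1$ lie in $\mathbb Z+[0,\rho^2]$. Hence bands of equal or adjacent levels are disjoint. Also, $\zeta_j\zeta_l=0$ when $|j-l|\ge2$.

**The objective.** Fix three smooth functions:

- $\varphi\not\equiv0$, supported in $[-1/4,1/4]$;
- $P$, supported in $(-1,1)$, with $P(\tau)=\tau^2$ on $[-1/2,1/2]$;
- $\Phi_0$, with $\Phi_0'>0$, equal to $s$ on $[0,1]$ and to $2\sqrt s$ on $[4,\infty)$.

With $i$ denoting the type of band $(j,n)$, define
$$H_{j,n}(x):=\varphi(\tau_{j,n}(s))\,w_{j,i}(s)\,\sin(\omega t/\rho^{2j})\sqrt{2+g_i(v_j(y))},$$
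$$\psi(x):=s+\lambda\sum_{j,n}\ell_jH_{j,n}(x),\qquad \Phi(s):=\Phi_0(s)+\lambda\sum_{j,n}\ell_j\zeta_j(s)\beta_{j,i}P(\tau_{j,n}(s)).$$
The function $\psi$ does not depend on $\theta$.

Choose $\lambda$ so that $\lambda|H_{j,n}|\le1/4$, and $\Phi'\ge1/2$ on $(0,1]$. If $H_{j,n}(x)\ne0$, then both $s$ and $\psi(x)$ lie in the part of that band where $P$ is quadratic. For large $d$, we also have $\zeta_j=1$ on that band. Expanding the square gives the exact identity
$$\Phi(\psi(x))=\Phi(s)+\lambda\sum_{j,n}\ell_j(1+2\lambda\beta_{j,i}\tau_{j,n})H_{j,n}+\lambda^3\sum_{j,n}\ell_j\beta_{j,i}H_{j,n}^2 .\tag{2}$$

Set $K:=64\omega/(\lambda^3\rho^4\int\varphi^2)$. For $r>0$, define
$$f^0:=K\,\Phi\circ\psi,\qquad b(x):=\nu r^2\big(1-\|x-x^\star\|^2/r^2\big)_+^3,\qquad f:=f^0-b .$$

The level-$j$ part of $f^0-K\Phi_0(s)$ is supported where $s\asymp\rho^{2j}$, and $K\ell_j=O_\nu(\rho^{2j})$. Its derivatives of order $p\le3$ are therefore $O_\nu(\omega^p\rho^{(2-p)j})$. In particular, $\nabla f^0$ extends continuously by zero to $\{z=0\}$, and the Hessian is bounded elsewhere. Moreover, $\nabla^2b=O(\nu)$. Thus $f$ is Lipschitz and $O_\nu(\omega^2)$-smooth.

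Since $K\to\infty$ with $d$, the case $p=0$ also gives
$$f^0\ge\tfrac K2\min\{s,1\},\qquad f^0\le2Ks\ \text{ for }s\le1.\tag{3}$$
Hence $x^\star$ is the unique minimizer of $f$, with $f(x^\star)=-\nu r^2$, and $f\ge0$ outside $B(x^\star;r)$.

### Lemmas for the analysis

Write $X=(Y,Z):=x+\delta u$ and $\mathcal T:=\{\|Z\|\ge\delta/4\}$. The product of the unit balls of $\mathbb R^k$ and $\mathbb R^{d-k}$ lies in $B(0;\sqrt2)$. Comparing volumes gives
$$\mathbb P(\mathcal T^c)\le2^{d/2}4^{-(d-k)}\le2^{-d}.\tag{4}$$
If $\delta\le\bar\delta$ and $\|z\|\le4\delta$, then $s(Z)\le50\delta^2<h$ always, and $s(Z)\ge\delta^2/16$ on $\mathcal T$.

**Lemma 1.** For every $x$, $\delta>0$, $\xi\in\mathbb R^2$ and measurable $G$ with $|G|\le1$,
$$\big|\mathbb E\,G(Y)e^{\mathrm i(\xi_1s(Z)+\xi_2t(Z))}\big|\le C\exp\big(-c\min\{d,\ \delta^4\|\xi\|^2/d\}\big).$$

*Proof.* The three blocks of $Z$ have coefficients $\xi_1+\xi_2$, $\xi_1-\xi_2$ and $2\xi_1$ in the phase. Two of these differ by some $D\ge\|\xi\|$. Form $m=\lfloor d/4\rfloor$ pairs of coordinates, one from each of these two blocks.

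Condition on the unpaired coordinates of $u$ and on the radii $r_1,\dots,r_m$ of its pairs. This fixes $Y$ and leaves independent uniform angles $\vartheta_l$. The phase is a constant plus $\sum_lQ_l(\vartheta_l)$. Here $Q_l$ is a trigonometric polynomial of degree two whose second harmonic is $\frac12D\delta^2r_l^2\cos2\vartheta$. Put
$$\Delta_1:=\tfrac12\big(Q_l(\vartheta)-Q_l(\vartheta+\tfrac\pi2)\big),\qquad\Delta_2:=\tfrac12\big(Q_l(\vartheta+\pi)-Q_l(\vartheta+\tfrac{3\pi}2)\big).$$
Then $\Delta_1+\Delta_2=D\delta^2r_l^2\cos2\vartheta$. The average of $e^{\mathrm iQ_l}$ over these four angles has modulus at most
$$\tfrac12(|\cos\Delta_1|+|\cos\Delta_2|)\le1-\tfrac14(\sin^2\Delta_1+\sin^2\Delta_2)\le1-\tfrac18\sin^2(\Delta_1+\Delta_2).$$
The function $a\mapsto\mathbb E\sin^2(a\cos2\vartheta)$ is continuous and positive for $a>0$. It is asymptotic to $a^2/2$ at zero and tends to $1/2$ at infinity. Therefore
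$$|\mathbb Ee^{\mathrm iQ_l}|\le\exp(-c\min\{1,D^2\delta^4r_l^4\}).$$

Write $u=\|u\|\Gamma/\|\Gamma\|$ with $\Gamma$ standard Gaussian. Each pair of coordinates of $\Gamma$ has squared norm at least $1$ with probability $e^{-1/2}>0.6$. By Chernoff bounds, outside an event of probability $Ce^{-cd}$, this holds for at least $m/2$ pairs, and also $\|\Gamma\|^2\le2d$ and $\|u\|\ge1/2$. Those pairs have $r_l^2\ge1/(8d)$. Multiplying their bounds proves the lemma. ∎

Group the sums in (2), including the sum in $\Phi(s)$, by level and type. Each group is a product of three factors:

- one of $\zeta_j$, $w_{j,i}$ and $w_{j,i}^2$;
- a function of $y$;
- a function of $(s,t)/\rho^{2j}$ with periods $2k/\omega$ and $2\pi/\omega$.

Let $\bar f$ be obtained from $f^0$ by replacing each periodic factor by its mean. The sum that is linear in $H_{j,n}$ has mean zero. For each type, the mean of $\sum_n\varphi(\tau_{j,n})^2\sin^2(\omega t/\rho^{2j})$ is $\rho^2\int\varphi^2/(16k)$. By the choice of $K$,
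$$\bar f=D(z)+\sum_{j\ge0}\rho^{2j}\big(\alpha_j^2V_j(y)+\mu_jS_j(y)\big),\tag{5}$$
where $D-K\Phi_0(s)$ has Hessian $O_\nu(1)$ and
$$\mu_j:=(\alpha_j+\nu\gamma_j)^2-\alpha_j^2,\qquad S_j:=\frac1k\sum_{i\le k}\beta_{j,i}g_i(v_j),\qquad V_j:=q(v_j)+S_j .$$

The function $\sum_ia_j^{(i)}\big(v^{(i)}-\tanh(\nu\sqrt kv^{(i)})/(\nu\sqrt k)\big)$ and its gradient vanish at zero. Its Hessian is diagonal with entries $O(\nu)$. Consequently, as a function of $v=v_j$,
$$S_j=-\chi(v)\langle a_j,v\rangle+O(\nu)\quad\text{in the }C^2\text{ norm}.\tag{6}$$

**Lemma 2.** Let $R(x,\delta):=\mathbb E(f^0-\bar f)(x+\delta u)$. If $0<\delta\le\bar\delta$ and $\|z\|\le4\delta$, then $R=o(\delta^2)$, and the Hessian of $R$ in $(x,\delta)$ is $o(1)$.

*Proof.* Fix the value $\delta_0$ at which the claim is to be proved. Let $\eta$ be a fixed smooth cutoff equal to $1$ on $[1/17,51]$ and supported in $[1/32,60]$. Split $f^0-\bar f=E_1+E_2$, where $E_1:=\eta(s/\delta_0^2)(f^0-\bar f)$.

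At $\delta=\delta_0$, the function $E_2$ vanishes near $X$ on $\mathcal T$. Always, $|E_2(X)|\le\mathrm{poly}(d)\delta_0^2$ and $\|\nabla^2E_2(X)\|\le\mathrm{poly}(d)$. By (4), its contributions satisfy the claim.

Only $O(1)$ levels occur in $E_1$, all with $\rho^j\asymp\delta_0$. Thus $E_1$ is a sum of $O(k)$ terms
$$\delta_0^2\,a(s/\delta_0^2)\,G(y)\,\Pi(s/\delta_0^2,t/\delta_0^2).$$
Here $G=O_\nu(1)$, and $a$ is supported in $[1/32,60]$ with derivatives of each order bounded independently of $d$. The function $\Pi$ is periodic with mean zero, and its frequencies have norm at least $c\omega/k$. After its period cell is rescaled to the unit square, its derivatives of order at most four are $\mathrm{poly}(d)$. Hence its Fourier coefficients have absolute sum $\mathrm{poly}(d)$.

Expand $\Pi$ in its Fourier series and $a$ in its Fourier integral. Since $\omega/k\ge\sqrt d$, the frequencies of $a$ above $c\omega/(2k)$ have total mass smaller than any fixed power of $1/d$. Every remaining combined frequency has norm at least $c\omega/(2k)$. By Lemma 1, each corresponding expectation is $O_\nu(d^{-cA^2})$.

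Thus, for any prescribed $N$, a sufficiently large $A$ gives
$$|\mathbb EE_1(x+\delta u)|\le\delta_0^2d^{-N}\quad\text{for all }x\text{ and all }\delta\in[\delta_0/2,2\delta_0].$$
The third derivatives of this expectation in $(x,\delta)$ are at most $d^{C}/\delta_0$. Along any line, Taylor's formula gives
$$|F''(0)|\le4e^{-2}\sup|F|+e\sup|F'''|$$
for a step $e>0$, with the suprema taken over $[-e,e]$. Taking $e=\delta_0d^{-C-1}$ and $N=2C+3$ bounds the Hessian by $O(1/d)$. ∎

**Lemma 3.** Let $0<\delta\le\bar\delta$.

(a) For each $y$, the function $\hat f^0_\delta(y,\cdot)$ is convex on $\|z\|\le4\delta$.

(b) On $B(x^\star;4\delta)$, we have $\nabla^2\hat f_\delta\succeq\frac12I$ and $\|\partial_\delta\nabla_y\hat f_\delta\|\le\frac14$.

*Proof.* The Hessians of $f^0$, $f$ and $\bar f$ are bounded by $\mathrm{poly}(d)$ and continuous off a null set. Their smoothed versions are therefore $C^2$ in $(x,\delta)$, and we may differentiate under the expectation.

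For $0<s\le1$, (5) gives $\nabla^2_{zz}\bar f\succeq(2K-O_\nu(1))I\succeq I$. Lemma 2 now gives (a).

For (b), on $\mathcal T$ we have $\|Y-y^\star\|\le5\delta\le20\sqrt{s(Z)}$. Every level that contributes to (5) at $X$ has $s(Z)\le2h\rho^{2j}$. For these levels, $v_j(Y)=a_j+(Y-y^\star)/\rho^j$ has norm less than $1/8$. By (6), near that point,
$$V_j=\tfrac12\|v_j-a_j\|^2-1-\tfrac12\|a_j\|^2+O(\nu)\quad\text{in }C^2 .$$
Also $\sum_j\alpha_j^2=1$, and $\mu_j$ is $O(\nu)$ in $C^2$ as a function of $z/\rho^j$. Hence, on $\mathcal T$,
$$\nabla^2\bar f(X)=\begin{pmatrix}I&0\\0&\Lambda(Z)\end{pmatrix}+O(\nu),\qquad\Lambda(Z)\succeq I .$$
Combine this with (4), Lemma 2 and $\nabla^2b=O(\nu)$. We obtain $\nabla^2\hat f_\delta\succeq(1-O(\nu)-o(1))I$ and
$$\partial_\delta\nabla_y\hat f_\delta=\mathbb E\big[(\nabla^2f(X)u)_y\big]=\mathbb Eu_y+O(\nu)+o(1).$$
Since $\mathbb Eu_y=0$, (b) follows for small $\nu$. ∎

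Definition 2 concerns global minimizers, so we must also exclude competing minima near the other branches of the tree.

**Lemma 4.** For $0<\delta\le\bar\delta$, the function $F:=\hat f^0_\delta$ attains its global minimum in $B(x^\star;\delta/2)$.

*Proof.* **Step 1: reduction to $z=0$.** If $\|z\|\ge4\delta$, then (3) gives $F(y,z)\ge\frac92K\delta^2>4K\delta^2\ge F(y,0)$. On $\|z\|\le4\delta$, the function $F(y,\cdot)$ is even and convex. Hence $F(y,z)\ge F(y,0)$ everywhere. From now on, write $F(y):=F(y,0)$.

Choose $J\ge0$ with $h\rho^{2J+2}\le2\delta^2<h\rho^{2J}$, so that $\rho^J\asymp\delta$. Now $s(Z)\le2\delta^2$, and the table of cutoffs shows the following.

- Always, $\alpha_j=0$ for $j<J$, and $\gamma_j=0$ for $j<J-1$.
- On $\mathcal T$, we have $\gamma_J=1$, and $\alpha_j=\gamma_j=0$ for $j>J+1$.

**Step 2: low points are near the tree.** Let $U_j(y):=q(v_j)-\chi(v_j)\langle a_j,v_j\rangle$ and $p_j:=\mathbb E[\alpha_j^2\mathbf 1_{\mathcal T}]$. Then $p_J+p_{J+1}\ge1/2$. The function $U_j$ is $O(\rho^{-j})$-Lipschitz, and $\mathbb E\|u_y\|\le\sqrt{k/d}\le\sqrt\nu$. Thus (4)–(6) and Lemma 2 give, uniformly in $y$,
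$$F(y)=\text{const}+\sum_{j\in\{J,J+1\}}p_j\rho^{2j}U_j(y)+O(\sqrt\nu\,\delta^2).$$
Treating $\|v_j\|\le1/8$ and $\|v_j\|>1/8$ separately shows that
$$U_j(y)-U_j(y^\star)\ge\min\big\{\tfrac1{200},\ \tfrac12\rho^{-2j}\operatorname{dist}(y,\mathcal Y_j)^2\big\}.$$

Fix $j_0\in\{J,J+1\}$ with $p_{j_0}\ge1/4$. For small $\nu$, every $y$ with $F(y)\le F(y^\star)$ can therefore be written as
$$y=\tilde y+e,\qquad\tilde y\in\mathcal Y_{j_0},\quad\|e\|\le\delta/2 .$$
By compactness, it suffices to prove $F(y^\star+e)\le F(\tilde y+e)$. Write $e':=e+\delta u_y$, so that $\|e'\|\le3\delta/2$.

We use the following translation property. If $\tilde y\in\mathcal Y_j$ and $\|e'\|\le\rho^j/100$, then
$$g_i(v_l(\tilde y+e'))=g_i(v_l(y^\star+e'))\quad\text{for all }i\text{ and all }l\ge j.\tag{7}$$
Indeed, the two points have the same offset, of norm at most $\rho^j/50$, from their respective nodes in $\mathcal C_j$. The descendants of those two nodes are translates of each other. All other nodes of $\mathcal C_l$ are farther away than $\rho^l/5$.

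**Step 3: the case $\tilde y\in\mathcal Y_J$.** Here the difference may be smaller than the error in Lemma 2, so we use (2) exactly. Exchanging $z^1$ and $z^2$ preserves $s$ and the law of $u$, and changes the sign of $t$. The sum that is linear in $H_{j,n}$ therefore has expectation zero. This leaves
$$F(y)=\text{const}+\sum_{j,i}\mathbb E\big[W_{j,i}\,\beta_{j,i}\,g_i(v_j(y+\delta u_y))\big],$$
where $W_{j,i}\ge0$ does not depend on $y$ and vanishes whenever $w_{j,i}$ does.

Since $3\delta/2\le\rho^J/100$, (7) shows that the levels $j\ge J$ contribute equally at $\tilde y+e$ and $y^\star+e$. The only other terms have $j=J-1\ge0$ and $i\le k$. Let $\tilde\theta$ be the $J$-th digit of $\tilde y$. The two arguments of $g_i$ are
$$\rho\tilde\theta+v\quad\text{and}\quad\rho\theta_J+v,\qquad\text{where }v=\rho a_J+e'/\rho^{J-1}.$$
At both of them, $\chi=1$. The sign of $\beta_{J-1,i}$ is opposite to that of $\theta_J^{(i)}$, and $\tanh$ is increasing. Replacing $\tilde\theta$ by $\theta_J$ therefore increases none of these terms. Hence $F(y^\star+e)\le F(\tilde y+e)$.

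**Step 4: the case $\tilde y\notin\mathcal Y_J$.** Now $j_0=J+1$. Since $p_{J+1}>0$, we have $\delta^2/16\le2h\rho^{2J+2}$. It follows that $\|e'\|\le\rho^{J+1}/100$ and $2\delta^2<h\rho^{2J}/64$. In the sum in (5), the levels below $J$ vanish, and the levels above $J$ agree at the two points by (7).

Let $\Delta$ be the $(J+1)$-st digit of $\tilde y$ minus $\theta_{J+1}$. Then $1\le\|\Delta\|\le2$ and $-\langle\theta_{J+1},\Delta\rangle=\|\Delta\|^2/2$. The two values of $v_J$ are $a_J+\rho\Delta+v$ and $a_J+v$, with $\|v\|\le\rho/100$. By (6),
$$V_J(\tilde y+e')-V_J(y^\star+e')=\tfrac12\rho^2\|\Delta\|^2+\rho\langle\Delta,v\rangle+O(\nu)\ge\rho^2/4,$$
$$S_J(\tilde y+e')-S_J(y^\star+e')=-\rho^2\langle\theta_{J+1}+a_{J+1},\Delta\rangle+O(\nu)\ge\rho^2/4 .$$
The weights $\alpha_J^2$ and $\mu_J$ are nonnegative, and their sum is at least $\nu^2$ on $\mathcal T$. By (4) and Lemma 2,
$$F(\tilde y+e)-F(y^\star+e)\ge\nu^2\rho^{2J+2}/8-o(\delta^2)>0 .\qquad∎$$

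### Proof of Theorem 1

Fix $0<\delta\le\bar\delta$, and let $x^0\in B(x^\star;\delta/2)$ minimize $\hat f^0_\delta$. The function $\hat b_\delta$ is radial about $x^\star$ and nonincreasing in the radius, being a convolution of two radial nonincreasing functions. Hence every $x\notin B(x^\star;\delta/2)$ satisfies $\hat f_\delta(x)\ge\hat f_\delta(x^0)$.

Thus $\hat f_\delta$ has a global minimizer $x_\delta^\star\in B(x^\star;\delta/2)$. By Lemma 3(b), this is its only critical point in $B(x^\star;4\delta)$. Since $f$ is even in $z$, it has the form $(y_\delta,0)$.

Apply the implicit function theorem to $\nabla_y\hat f_\delta(y,0)=0$. It shows that $y_\delta$ is continuously differentiable, with
$$\Big\|\frac{\mathrm dy_\delta}{\mathrm d\delta}\Big\|\le\big\|(\nabla^2_{yy}\hat f_\delta)^{-1}\big\|\,\big\|\partial_\delta\nabla_y\hat f_\delta\big\|\le\frac12 .$$
Also, $x_\delta^\star\to x^\star$ as $\delta\to0$. Therefore $f$ is new $\frac12$-nice at all levels up to $\bar\delta$. Since $\|x^\star\|\le2\rho\le\bar\delta/2$, the function $2f(\bar\delta x)/\bar\delta^2$ belongs to $\mathcal N(d,C_0k^2d\log d)$.

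Let $M$ be the largest integer with $\nu\rho^{2M}\ge\epsilon$. For small $\epsilon$, we have $M\ge c\log(1/\epsilon)$. Take $r=\rho^M/5$, fix all digits after the $M$-th, and vary the first $M$. This gives $N\ge e^{kM/8}$ instances whose balls $B(x^\star;r)$ are disjoint.

Outside its own ball, each instance equals $K\Phi\circ\psi$, with the same $\psi$ and a strictly increasing $\Phi$. After rescaling, its error there is at least $2\nu r^2/\bar\delta^2>\epsilon$. Rescaling $\psi$ and the balls in the same way completes the proof. ∎

### Proof of Theorem 2

Apply Theorem 1 with $k=\lfloor\min\{c_0d,\sqrt{\kappa/(C_0d\log d)}\}\rfloor\ge1$. We finish with the standard hidden-ball argument (Nemirovski and Yudin 1983).

Fix the random seed of an algorithm with budget $T$, and run it on $\psi$. Its queries meet at most $T$ of the balls. If they miss $B_n$, the run on $f_n$ is identical, and its output is not $\epsilon$-optimal. Averaging over $n$ and the seed shows that some $f_n$ is solved with probability at most $T/N$. Hence $T\ge\frac12\epsilon^{-c_0k}\ge\epsilon^{-c_0k/2}$ for small $\epsilon$.

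Outside $B_n$, the gradient of $f_n$ is a positive multiple of $\nabla\psi$, and both vanish when $z=0$. This also proves Remark 2. ∎

## C. Analysis of Algorithm 1

### Lemmas for the analysis

Fix a ranking of $\mathcal P$, and call $g\in\mathcal G$ *consistent* if it induces that ranking. Write $\hat g:=\hat g_1$ and $\Omega:=B(0;5/2)$, and put
$$\eta:=10^{-3},\qquad p:=\frac{\eta}{50\kappa},\qquad\ell:=3\sqrt{\frac{\log(1/p)}d}.$$
From $\nabla\hat g(x_g)=0$ we obtain $\|\nabla g(x_g)\|\le\kappa$. Thus $g$ is $5\kappa$-Lipschitz on $\Omega$, and its oscillation there is at most $25\kappa$.

Extend the ranking to a total preorder $\preceq$ on $\Omega$ by rounding each point to a nearest point of $\mathcal P$, with a fixed rule for ties. This preorder has finitely many classes. Every consistent $g$ satisfies
$$w\preceq w'\ \Longrightarrow\ g(w)\le g(w')+\eta.\tag{8}$$

For $x\in B(0;3/2)$, let $l_x$ be the lowest class with $\mathbb P(x+u\preceq l_x)\ge p$. Let $h_x$ be the highest class with $\mathbb P(x+u\succeq h_x)\ge p$. The *window* $\mathcal W_x:=\{w\in\Omega:l_x\preceq w\preceq h_x\}$ contains $x+u$ with probability at least $1-2p$.

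**Lemma 5.** There are a segment $\Sigma_x\subset\Omega$ of length at most $\ell$ and a measurable map $\pi_x:\mathcal W_x\to\Sigma_x$ such that $|g(w)-g(\pi_x(w))|\le\eta$ for all $w\in\mathcal W_x$ and all consistent $g$.

*Proof.* We use the midpoint argument of Arias-de-Reyna, Ball, and Villa (1998). The subsets $\{w\preceq l_x\}$ and $\{w\succeq h_x\}$ of $B(x;1)$ each have relative volume at least $p$. Suppose that all distances between them exceed $\ell$. By the parallelogram law, their midpoints lie in $B(x;\sqrt{1-\ell^2/4})$. The Brunn–Minkowski inequality then gives $p\le e^{-d\ell^2/8}<p$, a contradiction. So some segment $\Sigma_x$ of length at most $\ell$ joins the two sets.

For $w\in\mathcal W_x$, the sets $\{v\in\Sigma_x:v\preceq w\}$ and $\{v\in\Sigma_x:v\succeq w\}$ are nonempty and cover the segment. By connectedness, their closures meet. Choose $\pi_x(w)$ in the intersection, depending only on the class of $w$. Now apply (8) and continuity. ∎

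**Lemma 6.** Suppose that $g_1,\dots,g_N$ are consistent and that the points $x_i:=x_{g_i}$ have pairwise distances greater than $1/4$. Then
$$N\le13^d,\qquad\log N\le C(\ell\sqrt\kappa+\log(2\kappa)).$$
If $\kappa\ell^2\le\eta$, then $N\le1$.

*Proof.* The first bound follows by packing balls of radius $1/8$ into $B(0;13/8)$.

*The case $\kappa\ell^2\le\eta$.* Extend $\pi_x$ outside $\mathcal W_x$ by a fixed point of $\Sigma_x$, and set $m_x:=\mathbb E\pi_x(x+u)\in\Sigma_x$. For every consistent $g$, Lemma 5 and smoothness give
$$|\hat g(x)-g(m_x)|\le\eta+2p\cdot25\kappa+\kappa\ell^2/2\le3\eta .$$
If $N\ge2$, we may assume that $m_{x_1}\preceq m_{x_2}$. Then $\hat g_2(x_1)\le\hat g_2(x_2)+7\eta$. By (1), $\|x_1-x_2\|^2\le14\eta<1/16$, a contradiction.

*Reduction to two segments.* In the general case, the windows $\mathcal W_{x_i}$ intersect pairwise. Indeed, if $h_{x_i}\prec l_{x_j}$, then (8) gives
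$$\hat g_j(x_i)\le\hat g_j(x_j)+\eta+2p\cdot25\kappa=\hat g_j(x_j)+2\eta,$$
and (1) would force $\|x_i-x_j\|^2\le4\eta<1/16$. Hence a window with the lowest lower end and a window with the highest upper end together cover all the windows. Let $\Sigma$ be the union of their two segments.

Subtract constants so that $g_i(0)=0$. Then $|g_i|\le12.5\kappa$ on $\Omega$. Suppose that $|g_i-g_j|\le\eta$ on $\Sigma$. By Lemma 5, $|g_i-g_j|\le3\eta$ on every window. Hence $|\hat g_i-\hat g_j|\le4\eta$ at both $x_i$ and $x_j$. Adding (1) for $g_i$ and for $g_j$ gives $\|x_i-x_j\|^2\le8\eta<1/16$, so $i=j$.

*Counting.* It remains to count functions that differ pairwise by more than $\eta$ somewhere on $\Sigma$. We use the classical entropy argument (Kolmogorov and Tikhomirov 1959).

On each segment, take an equally spaced grid that includes the endpoints, has spacing at most $\sqrt{\eta/\kappa}$, and has at most $\ell\sqrt{\kappa/\eta}+2$ points. Record $\lfloor2g_i/\eta\rfloor$ at these points. Linear interpolation has error at most $\eta/8$ for each function. Two functions with the same record therefore differ by at most $3\eta/4$ on $\Sigma$, so the $N$ records are distinct.

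On each segment, the first two entries have $O(\kappa)$ possibilities each. Second differences of $g_i$ along the grid are at most $\eta$ in modulus, so each later entry has at most nine possibilities given the preceding two. Hence $\log N\le C(\ell\sqrt\kappa+\log(2\kappa))$. ∎

### Proof of Theorem 3

Suppose that $x\in\mathcal L_m$ is good at stage $m$, in the sense of Appendix A. Then $g(w):=f(x+\delta_mw)/\delta_m^2$ belongs to $\mathcal G$ and induces the observed ranking, with $x_g=(x^\star_{\delta_m}-x)/\delta_m$. By maximality of $S$, the list $\mathcal L_{m+1}$ contains a point within $\delta_m/4$ of $x^\star_{\delta_m}$. Induction and the four facts in Appendix A show that $\mathcal L_{M+1}$ contains an $\epsilon$-optimal point. The returned point is at least as good.

Let $N$ be the largest possible size of $S$. Then $|\mathcal L_m|\le N^{m-1}$, so the number of queries is at most
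$$(M|\mathcal P|+1)N^M\le(M|\mathcal P|+1)\,N^2\,(\kappa/\epsilon)^{\frac12\log_2N}.$$
Since $\ell\le C\sqrt{\log(2\kappa)/d}$, Lemma 6 gives the stated bound. If $\kappa\log(2\kappa)\le cd$, then $\kappa\ell^2\le\eta$, so $N=1$ and the exponent is zero. ∎
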